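\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title[Spectral radius under broken chiral symmetry]{\bf The spectral radius of a non-Hermitian Gaussian Dirac matrix with broken chiral symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The eigenvalues of the chiral non-Hermitian Gaussian ensemble with parameters $n$, $v$ and $\tau=0$ come in pairs $\pm z$. We break this symmetry by filling the two zero blocks of the Dirac matrix with independent complex Ginibre matrices of relative strength $\ve\in[0,1]$, and we assume that $v$ grows at most polynomially in $n$. Uniformly in $\ve$, the rescaled largest moduli in the right and left half planes are distributed, up to $O(n^{-1/11})$ in L\'evy distance, like the rescaled spectral radii of two chiral matrices whose entries have correlation $(1-\ve^2)/(1+\ve^2)$. If $s_n=n(n+v)/(2n+v)$ and $2\ve(s_n\log s_n)^{1/4}\to\mu\in[0,\infty]$, the rescaled spectral radius has the limiting distribution function
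$$\exp\big(-2\N(\mu)e^{-x}\big),$$
where $\N$ is the standard normal distribution function. For $\ve\ge n^{-1/4+\delta}$ we also find the exact Berry-Esseen rate.
\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60G70, 60F05.

\section{Introduction}

Let $n\ge1$ and $v\ge0$ be integers and put $N=n+v$. Take independent matrices $\Phi,\Psi$ of size $N\times n$, $W_1$ of size $N\times N$ and $W_2$ of size $n\times n$, all with i.i.d.\ standard complex Gaussian entries. For $0\le\ve\le1$ define
$$
\D_\ve=\frac1{\sqrt{1+\ve^2}}\begin{pmatrix}\ve N^{-1/2}W_1&(nN)^{-1/4}\Phi\\ (nN)^{-1/4}\Psi^*&\ve n^{-1/2}W_2\end{pmatrix}.
$$
Up to a scalar factor, $\D_0$ is the Dirac matrix of Osborn \cite{Osborn} at maximal non-Hermiticity $\tau=0$. It anticommutes with $\gamma=\diag(I_N,-I_n)$. This is the chiral symmetry, and it forces the nonzero eigenvalues to come in pairs $\pm z$. At the other end, for $v=0$, the matrix $\D_1$ is a complex Ginibre matrix of size $2n$.

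Write $R$ for the spectral radius of $\D_\ve$, and set $s_n=nN/(n+N)$ and
$$
X_n(\ve)=2\sqrt{s_n\log s_n}\,(R^2-1)-\log s_n+\log(\sqrt{2\pi}\log s_n).
$$
Define $X_n^\pm(\ve)$ by the same formula, with $R$ replaced by the largest modulus of an eigenvalue in $\{\pm\operatorname{Re}z\ge0\}$, or by $0$ if there is none.

Rider \cite{Rider} proved that the rescaled spectral radius of the complex Ginibre ensemble converges to the Gumbel law $\Lambda(x)=e^{-e^{-x}}$. Cipolloni, Erd\H os and Xu \cite{CEX} extended this to complex matrices with i.i.d.\ entries. In the chiral ensemble, Akemann and Bender \cite{AB} treated the rightmost eigenvalue for fixed $v$, and Chang, Jiang and Qi \cite{CJQ} showed that $X_n(0)$ converges to $\Lambda$ for any sequence $v=v_n$. Ma and Wang \cite{MW} found the exact speed of this convergence in the Wasserstein and Kolmogorov distances. The latter distance is asymptotic to $(\log\log s_n)^2/(2e\log s_n)$. The corresponding rate for the rightmost eigenvalue is due to Ma and Meng \cite{MM1}.

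These results on the chiral ensemble all rest on its explicit eigenvalue density, which is lost once the symmetry is broken. Random diagonal blocks are the usual model for the symmetry breaking caused by a lattice discretization of the Dirac operator, and their effect near the origin has been studied in detail; see for instance \cite{DSV,KMRS}. We ask what they do at the outer edge. How large must $\ve$ be to change the limit in \cite{CJQ,MW}, and what takes its place? We have not found this question in the literature.

Throughout the paper we assume that, for some fixed $C_0>0$,
\begin{equation}\label{ass}
0\le v=v_n\le n^{C_0}.
\end{equation}
Let $\N$ be the standard normal distribution function. The H\"usler-Reiss distributions \cite{HR} are
$$
H_\mu(x,y)=\exp\Big\{-e^{-x}\N\Big(\mu+\frac{y-x}{2\mu}\Big)-e^{-y}\N\Big(\mu+\frac{x-y}{2\mu}\Big)\Big\},\qquad 0<\mu<\infty,
$$
together with $H_0(x,y)=\Lambda(x\wedge y)$ and $H_\infty(x,y)=\Lambda(x)\Lambda(y)$. The first theorem describes the whole crossover.

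\begin{thm}\label{T1}
Assume \eqref{ass}, and let $\ve_n\in[0,1]$ satisfy $2\ve_n(s_n\log s_n)^{1/4}\to\mu\in[0,\infty]$. Then, for all real $x,y$,
$$\lim_{n\to\infty}\PP\big(X_n^+(\ve_n)\le x,\ X_n^-(\ve_n)\le y\big)=H_\mu(x,y).$$
In particular,
$$\lim_{n\to\infty}\PP\big(X_n(\ve_n)\le x\big)=\exp\big(-2\N(\mu)e^{-x}\big).$$
\end{thm}

Since $n/2\le s_n\le n$, the chiral limit $\Lambda$ survives if and only if $\ve_n\ll(n\log n)^{-1/4}$. Above this scale the limit is shifted by $\log2$, which agrees with Rider's theorem when $v=0$ and $\ve=1$.

Theorem \ref{T1} comes from a comparison that holds uniformly in $\ve$: the two halves of the outer spectrum of $\D_\ve$ behave as if they belonged to two different, exactly chiral, matrices. For $q\in[0,1]$ let $\D_0'=q\D_0+\sqrt{1-q^2}\,\widetilde\D_0$, where $\widetilde\D_0$ is an independent copy of $\D_0$. Let $H_{n,q}$ be the joint distribution function of $X_n(0)$ and of the same statistic computed from $\D_0'$.

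\begin{thm}\label{T2}
Assume \eqref{ass}. There is a constant $C$, depending only on $C_0$, such that for all large $n$, all $\ve\in[0,1]$ and all real $x,y$,
$$
H_{n,q}(x-e_n,y-e_n)-e_n\le\PP\big(X_n^+(\ve)\le x,\,X_n^-(\ve)\le y\big)\le H_{n,q}(x+e_n,y+e_n)+e_n,
$$
where $q=(1-\ve^2)/(1+\ve^2)$ and $e_n=Cn^{-1/11}$.
\end{thm}

A polynomial error is far below the logarithmic rate of \cite{MW}. This allows us to carry their sharp constant over to matrices with broken symmetry.

\begin{thm}\label{T3}
Assume \eqref{ass}, fix $\delta\in(0,1/4]$, and let $n^{-1/4+\delta}\le\ve_n\le1$. Then
$$
\lim_{n\to\infty}\frac{\log s_n}{(\log\log s_n)^2}\sup_{x\in\mathbb R}\big|\PP(X_n(\ve_n)-\log2\le x)-\Lambda(x)\big|=\frac1{2e}.
$$
\end{thm}

\begin{rmk}
The closest earlier work is that of Ma and Meng \cite{MM2}, who showed that the spectral radius of a Ginibre matrix under the Ornstein-Uhlenbeck flow converges to a Brown-Resnick process. Their matrix is exactly Ginibre at every time. Theorem \ref{T2} reduces our problem to a two-time problem of that kind for the chiral ensemble. Section 4 solves it by the same general scheme as theirs, namely Poisson convergence combined with eigenvector overlap estimates. The estimates needed here are Lemmas \ref{overlap} and \ref{cond}. Their proofs borrow the Gaussian representation of inverse determinants and the partial Schur decomposition used by Fyodorov \cite{Fyo}. For overlaps in Ginibre and i.i.d.\ matrices see also \cite{BD,CEX2}.
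\end{rmk}

\begin{rmk}
We have not optimized the exponent $1/11$, and we prove no rate in Theorem \ref{T1} for finite $\mu$. The Hermitian diagonal blocks of \cite{DSV} are not covered.
\end{rmk}

Section 2 collects the preliminary lemmas. Theorem \ref{T2} is proved in Section 3, Theorem \ref{T1} in Section 4 and Theorem \ref{T3} in Section 5. The letter $C$ denotes constants that do not depend on $n$, $v$ or $\ve$. We write $O(n^{-\infty})$ for a quantity that is uniformly smaller than every power of $n^{-1}$, and we always take $n$ large.

\section{Preliminaries}

Put $m=n+N$, $s=s_n$ and
$$
L=\log^2n,\qquad\kappa=2\sqrt{s\log s},\qquad\ell=\log(\sqrt{2\pi}\log s),\qquad\varrho=1+\frac{\log s-\ell}{\kappa}.
$$
We measure the modulus of an eigenvalue $z$ by
$$\xi(z)=\kappa\log(|z|^2/\varrho).$$
Then $X_n(\ve)$ is the image of $\max\xi$ under the increasing map
\begin{equation}\label{conv}
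\xi\mapsto\kappa\varrho(e^{\xi/\kappa}-1).
\end{equation}
This map tends to the identity locally uniformly, and its slope is at most $2$ for $\xi\le2\log n$.

Let $z_1,\dots,z_n$ be the eigenvalues of $\D_0$ with positive real part, and put $\xi_i=\xi(z_i)$. By \cite{Osborn}, the points $z_i^2$ form a rotation invariant determinantal process with a Hermitian kernel. By \cite{CJQ}, which extends an observation of Kostlan \cite{Kostlan}, the set $\{nN|z_i|^4\}$ has the law of $\{\Gamma_j\Gamma'_{j+v}\}_{1\le j\le n}$. Here all the variables are independent and Gamma distributed with the indicated shapes.

\begin{lem}\label{chiral}
The following statements hold for $\D_0$.
\begin{itemize}
\item[(1).] The points $\xi_i$ converge to the Poisson process of intensity $e^{-x}dx$. For fixed $x$, the number of them above $x$ has bounded second moment, and its mean tends to $e^{-x}$.
\item[(2).] $\E\sum_ie^{\xi_i}\le C\sqrt{\log n}$.
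\item[(3).] For fixed $c\in(0,1/4)$, $\PP(\max_i\xi_i\le1-c\log n)=O(n^{-\infty})$.
\end{itemize}
\end{lem}

\begin{proof}
Let $p_j(x)=\PP(\Gamma_j\Gamma'_{j+v}>nN\varrho^2e^{2x/\kappa})$. For fixed $x$ we have $p_j(x)\le p_n(x)\to0$ by Chebyshev's inequality, and $\prod_j(1-p_j(x))\to\Lambda(x)$ by \cite{CJQ}. Hence $\sum_jp_j(x)\to e^{-x}$, and (1) follows from independence.

For (2), take $p=\kappa/2$. Since $(\log\Gamma)'(t)\le\log t$, we have $\E\Gamma_j^p\le(j+p/2)^p$. Therefore
$$\E\sum_ie^{\xi_i}\le\varrho^{-\kappa}\sum_{i\ge0}e^{p(p/2-i)/s}\le C\,\frac{\log s}{s}\cdot\sqrt s\cdot\frac sp=C\sqrt{\log s}.$$

For (3), put $x=1-c\log n$ and $b=(1-c/2)\sqrt{\log s}$. Then $\varrho^2e^{2x/\kappa}\le1+b/\sqrt s$, so that
$$p_j(x)\ge\PP(\Gamma_j>n+b\sqrt s)\,\PP(\Gamma'_{j+v}>N+b\sqrt s).$$
For $n-\sqrt s\le j\le n$, the classical Berry-Esseen theorem bounds the two factors below by $n^{-o(1)}e^{-b^2s/(2n)}$ and $n^{-o(1)}e^{-b^2s/(2N)}$, because both quantities are much larger than $n^{-1/2}$. Thus $\sum_jp_j(x)\ge n^{1/2-o(1)}e^{-b^2/2}\ge n^{c/3}$, and $\prod_j(1-p_j(x))\le\exp(-n^{c/3})$.
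\end{proof}

Eigenvalues are not differentiable where they collide. The next lemma shows that this does not affect Gaussian integration by parts. We write $\partial$ for the holomorphic gradient.

\begin{lem}\label{reg}
Let $M(y)$ be a square matrix whose entries are holomorphic polynomials in $y\in\C^p$, with simple spectrum for at least one $y$. Denote its eigenvalues by $z_i$, and set $S=\sum_i|z_i|^2$ and $\Omega=\sum_i|\partial z_i|^2$.
\begin{itemize}
\item[(1).] Let $f\in C^2(\C,\mathbb R)$ have bounded second derivatives. The distributional derivatives $\partial_a$ and $\partial_a\bar\partial_b$ of $\sum_if(z_i)$ lie in $L^2_{\rm loc}$ and $L^1_{\rm loc}$ respectively, and are given almost everywhere by the chain rule. The integral of $\Omega$ over a centered ball grows at most polynomially in the radius.
\item[(2).] If $y$ has a nondegenerate Gaussian density $\pi$ and $h\ge0$ is bounded and Lipschitz, then
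$$\E[h^2\Omega]\le\E\big[S\,(2|\partial h|+h|\partial\log\pi|)^2\big].$$
\end{itemize}
\end{lem}

\begin{proof}
Adding a multiple of $|z|^2$, we may suppose that $f$ is subharmonic. Then $\sum_if(z_i)$ is continuous, and it is plurisubharmonic off the zero set of the discriminant, hence everywhere. A locally bounded plurisubharmonic function has a locally square integrable gradient, and its complex Hessian gives no mass to an analytic hypersurface; see \cite{GZ}. Moreover $\Omega=\sum_a\partial_a\bar\partial_aS$ and $S\le\|M\|_{\rm HS}^2$, so testing against a cutoff function gives the growth bound. This proves (1).

For (2), write $\E[h^2\Omega]=-\int\bar\partial S\cdot\partial(h^2\pi)$. Then use $|\bar\partial S|^2\le S\Omega$ and the Cauchy-Schwarz inequality.
\end{proof}

For $1\le a\le m$, let $\gamma_a=\pm1$ be the $a$-th diagonal entry of $\gamma$, and let $d_a$ be the size of the block containing $a$. Thus $d_a$ equals $d_+=N$ or $d_-=n$. For $|j|\le k$, let $\mathcal G(k,j)$ be the law of the $m\times m$ matrix with independent centered complex Gaussian entries of variances
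$$\frac{k+j\gamma_a\gamma_b}{2\sqrt{d_ad_b}}.$$
With $q$ as in Theorem \ref{T2}, $\D_\ve$ has law $\mathcal G(1,-q)$. We give $\C^m$ the inner product $\la x,y\ra=\sum_ad_a^{-1/2}\bar x_ay_a$ and the corresponding norm $\|x\|$. The following lemma is the main estimate of the paper.

\begin{lem}\label{overlap}
Let $M_1,M_2$ be jointly circular Gaussian matrices, possibly equal, whose entries at different positions are independent. Suppose that
$$\E\,\overline{(M_\alpha)_{ab}}(M_\beta)_{ab}=\frac{K_{\alpha\beta}+J_{\alpha\beta}\gamma_a\gamma_b}{2\sqrt{d_ad_b}},\qquad\alpha,\beta\in\{1,2\},$$
with real $K_{\alpha\beta},J_{\alpha\beta}$ and $K_{11}=K_{22}=1$. Put $\eta=m^{-3}$ and $\chi=n^{-1/2}\log^4n$. Outside an event of probability $O(n^{-\infty})$, the inequality
\begin{equation}\label{ov}
|\bar z_1z_2-K_{12}|\,|\la x_1,x_2\ra|+|\bar z_1z_2-J_{12}|\,|\la x_1,\gamma x_2\ra|\le\chi
\end{equation}
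holds for all $z_\alpha$ with $|z_\alpha|\ge1$ and all unit vectors $x_\alpha$ with $\|(z_\alpha-M_\alpha)x_\alpha\|\le\eta$.
\end{lem}

\begin{proof}
Conjugate both matrices by $\diag(d_a^{-1/4})$. The inner product becomes the Euclidean one, and the denominator $2\sqrt{d_ad_b}$ in the covariance becomes $2d_a$. Now $\E\|M_\alpha\|_{\rm HS}^2=m$, so $\|M_\alpha\|\le m$ outside an event of probability $O(n^{-\infty})$. It is therefore enough to fix $z_1,z_2$ in an $\eta$-net of $\{1\le|z|\le m+1\}$ and to prove \eqref{ov} with $2\eta$ and $\chi/2$ in place of $\eta$ and $\chi$. By \eqref{ass} the net has polynomial size.

Set $\nu=m^{-4}$, $\mathsf d=\diag(2d_a)$ and
$$H_\alpha=(z_\alpha-M_\alpha)^*\mathsf d\,(z_\alpha-M_\alpha)+\nu,\qquad c_\alpha=|z_\alpha|^{2m}\det\mathsf d.$$

{\it Step 1: the determinants.} We claim that
\begin{equation}\label{detup}
\E\det(H_\alpha+\nu)\le Cm^2c_\alpha.
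\end{equation}
Drop the index $\alpha$, and let $G$ be an independent matrix with standard complex Gaussian entries. Expansion in minors gives
$$\frac{\det(H+\nu)}{\det\mathsf d}\le\det\big((z-M)(z-M)^*+2\nu\big)\le\E_G|\det(z-M-\sqrt{2\nu}\,G)|^2.$$
The matrix $\sigma$ of variances of $M+\sqrt{2\nu}\,G$ has rank at most two, and its column sums equal $1+2m\nu$. Put $t=|z|^2(1+1/m)$. Distinct monomials in the determinant are orthogonal, whence
$$
\E|\det(z-M-\sqrt{2\nu}\,G)|^2=\sum_{I\subset\{1,\dots,m\}}|z|^{2(m-|I|)}\operatorname{per}\sigma_{I,I}\le t^m\exp\sum_{i\ge1}\frac{\Tr\sigma^i}{i\,t^i}.
$$
For the inequality we split permutations into cycles and dropped the requirement that the cycles be disjoint. The right side equals $t^m/\det(1-\sigma/t)\le Cm^2|z|^{2m}$, which proves \eqref{detup}.

{\it Step 2: two Gaussian vectors.} Given the matrices, sample independent centered complex Gaussian vectors $\varphi_\alpha$ with covariances $H_\alpha^{-1}$. Put $Z=\diag(z_1,z_2)$ and define the $2\times2$ matrices
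$$(Q_\pm)_{\alpha\beta}=\tfrac12\varphi_\alpha^*(1\pm\gamma)\varphi_\beta,\qquad(P_\pm)_{\alpha\beta}=\delta_{\alpha\beta}+K_{\alpha\beta}\varphi_\alpha^*\varphi_\beta\pm J_{\alpha\beta}\varphi_\alpha^*\gamma\varphi_\beta,$$
$$T_\pm=2P_\pm^{-1/2}Z^*Q_\pm ZP_\pm^{-1/2}.$$
For deterministic $\varphi_1,\varphi_2$, the rows $\sqrt{2d_a}\big((M_1\varphi_1)_a,(M_2\varphi_2)_a\big)$ are independent Gaussian vectors with covariances $P_{\gamma_a}-1$. In particular $P_\pm\ge1$, and
$$\E\,e^{-\sum_\alpha\varphi_\alpha^*H_\alpha\varphi_\alpha}=\prod_\pm(\det P_\pm)^{-d_\pm}\exp(-d_\pm\Tr T_\pm-\nu\Tr Q_\pm).$$

We integrate this identity in $\varphi_1,\varphi_2$, one block at a time. For a block of size $d$, the image of $\pi^{-2d}$ times Lebesgue measure on $\C^{d\times2}$ is $(\det Q)^{d-2}dQ/(\pi\Gamma(d)\Gamma(d-1))$. With $h(T)=\Tr T-\log\det T-2\ge0$, we have
$$(2d)^{2d}|z_1z_2|^{2d}\Big(\frac{\det Q}{\det P}\Big)^de^{-d\Tr T}=(d/e)^{2d}e^{-dh(T)}.$$
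Also $(d/e)^{2d}\le Cd^2\Gamma(d)\Gamma(d-1)$, $(\det Q)^{-1}\le4|z_1z_2|^2e^{h(T)+2}$ and $\int_{Q>0}e^{-\nu\Tr Q}dQ=C\nu^{-4}$. Consequently, for every $u\ge0$,
\begin{equation}\label{bos}
\E\Big[\frac{c_1c_2}{\det H_1\det H_2}\,1_{\{h(T_+)+h(T_-)\ge u\}}\Big]\le n^Ce^{-(n-2)u}.
\end{equation}

{\it Step 3: the eigenvectors.} Apply Markov's inequality to \eqref{detup}, and to \eqref{bos} with $u=0$ and with $u=4L/n$. Outside an event of probability $O(n^{-\infty})$, the matrices satisfy
$$\det(H_\alpha+\nu)\le e^Lc_\alpha,\qquad\det H_1\det H_2\ge e^{-L}c_1c_2,$$
$$\PP\big(h(T_+)+h(T_-)\ge4L/n\mid M_1,M_2\big)\le\tfrac1{100}.$$
Fix such matrices. Since $y\le\log_2(1+y)$ on $[0,1]$, the first line gives $\nu\Tr H_\alpha^{-1}\le5L$. So, with conditional probability at least $97/100$,
$$|\varphi_\alpha|^2\le500L/\nu\qquad\text{and}\qquad\|T_\pm-1\|\le C\sqrt{L/n}.$$
The $(1,2)$ entry of $P_\pm^{1/2}(T_\pm-1)P_\pm^{1/2}=2Z^*Q_\pm Z-P_\pm$ is
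$$(\bar z_1z_2-K_{12})\varphi_1^*\varphi_2\pm(\bar z_1z_2-J_{12})\varphi_1^*\gamma\varphi_2,$$
and $(P_\pm)_{\alpha\alpha}\le1+2|\varphi_\alpha|^2$. On the event just described, each of these two terms thus has modulus at most $CL^{3/2}n^{-1/2}/\nu$.

Now let $x_\alpha$ be unit vectors with $|(z_\alpha-M_\alpha)x_\alpha|\le2\eta$. Then $x_\alpha^*H_\alpha x_\alpha\le2\nu$, and the Cauchy-Schwarz inequality yields $H_\alpha^{-1}\ge x_\alpha x_\alpha^*/(2\nu)$. The conditional second moment of $|\varphi_1^*\gamma\varphi_2|$ is therefore
$$\Tr(\gamma H_1^{-1}\gamma H_2^{-1})\ge|x_1^*\gamma x_2|^2/(4\nu^2).$$
Its fourth moment is at most four times the square of its second moment. By the Paley-Zygmund inequality, $|\varphi_1^*\gamma\varphi_2|\ge|x_1^*\gamma x_2|/(3\nu)$ with conditional probability at least $1/16>3/100$. The two events intersect, so
$$|\bar z_1z_2-J_{12}|\,|x_1^*\gamma x_2|\le CL^{3/2}n^{-1/2}.$$
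The same argument with $\gamma$ replaced by the identity bounds the other term of \eqref{ov}.
\end{proof}

For a simple eigenvalue $z_i$ of a matrix $M$, choose $r_i,l_i$ with $Mr_i=z_ir_i$, $M^Tl_i=z_il_i$ and $l_i^Tr_i=1$. Then $\partial z_i/\partial M_{ab}=l_{i,a}r_{i,b}$. For two eigenvalues, of the same matrix or of different ones, put
$$O_{ii'}=\la l_{i'},l_i\ra\la r_{i'},r_i\ra,\qquad O^\gamma_{ii'}=\la l_{i'},\gamma l_i\ra\la r_{i'},\gamma r_i\ra,\qquad O_i=O_{ii}.$$
Both overlaps have modulus at most $\sqrt{O_iO_{i'}}$. Lemma \ref{overlap} also applies to the transposed matrices. Outside the exceptional events, if $z_i$ and $z_{i'}$ are eigenvalues of $M_1$ and $M_2$ of modulus at least one, then
\begin{equation}\label{OO}
|O_{ii'}|\le\frac{\chi^2\sqrt{O_iO_{i'}}}{|\bar z_iz_{i'}-K_{12}|^2},\qquad|O^\gamma_{ii'}|\le\frac{\chi^2\sqrt{O_iO_{i'}}}{|\bar z_iz_{i'}-J_{12}|^2}.
\end{equation}

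\section{Proof of Theorem \ref{T2}}

The case $\ve=0$ is trivial, so let $k=\ve^2/(1+\ve^2)\in(0,1/2]$. For $j\in[-k,k]$ let $Y$ have law $\mathcal G(k,j)$ and be independent of $\D_0$. Put
$$M_\pm=\sqrt{1-k}\,\D_0\pm Y,$$
and write $\PP_j$ and $\E_j$ for the corresponding probability and expectation.

At $j=k$ the matrix $Y$ is block diagonal. Then $M_+$ has the law of $\D_\ve$ and $M_-=-\gamma M_+\gamma$. So the right half of the spectrum of $M_-$ is the negative of the left half of the spectrum of $M_+$. At $j=-k$ the pair $(M_+,M_-)$ has the law of $(\D_0,\D_0')$, with correlation $1-2k=q$. We must therefore show that the joint law of the extreme eigenvalues of $M_+$ and $M_-$ in the right half plane hardly depends on $j$.

\subsection{The interpolation}
In the notation of Lemma \ref{overlap},
$$J_{++}=J_{--}=-(1-k)+j,\qquad J_{+-}=-(1-k)-j.$$
All these numbers lie in $[-1,0]$. For $|j|<k$ the heat equation for the density of $Y$ gives
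\begin{equation}\label{heat}
\frac d{dj}\E_jF=\frac12\sum_{a,b}\frac{\gamma_a\gamma_b}{\sqrt{d_ad_b}}\,\E_j\frac{\partial^2F}{\partial Y_{ab}\,\partial\overline{Y_{ab}}}.
\end{equation}
Lemma \ref{reg}(1) justifies this for the functions $F$ used below.

For $t\ge0$, let $\mathcal B(t)$ be the event that the conclusion of Lemma \ref{overlap}, with $t$ in place of $\eta$, fails for some pair $(M_\alpha,M_\beta)$ or $(M_\alpha^T,M_\beta^T)$, $\alpha,\beta\in\{+,-\}$. Then $\PP_j(\mathcal B(\eta))=O(n^{-\infty})$, and \eqref{OO} holds off $\mathcal B(0)$. We write $\mathcal E_j$ for any term of size $O(n^{-\infty})/(k-|j|)$. Summing over the eigenvalues of both matrices, we claim that
\begin{equation}\label{bad}
\E_j\sum_iO_i\le\frac{n^C}{k-|j|},\qquad\E_j\Big[1_{\mathcal B(0)}\sum_iO_i\Big]=\mathcal E_j.
\end{equation}
To see this, apply Lemma \ref{reg}(2) to each of $M_\pm$ in the variable $Y$, with $\D_0$ fixed. For each matrix $\sum_iO_i\le\Omega$. Every fixed $L^p$ norm of $S$ is at most $n^C$, and every fixed $L^p$ norm of $|\partial\log\pi|^2$ is at most $n^C/(k-|j|)$. The choice $h=1$ gives the first bound. For the second take $h=(1-m\,{\rm dist}(Y,\mathcal B(0))/\eta)_+$, with the Hilbert-Schmidt distance. This function equals one on $\mathcal B(0)$ and vanishes outside $\mathcal B(\eta)$, so H\"older's inequality completes the proof of \eqref{bad}.

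The singularity at $|j|=k$ is harmless. The spectra of two $m\times m$ matrices $M,M'$ can be matched within distance $4(\|M\|+\|M'\|)^{1-1/m}\|M-M'\|^{1/m}$; see \cite[Section VIII.1]{Bhatia}. Our functions $F$ are $n^C$-Lipschitz in the eigenvalues. Realizing all the $Y$ from one array of standard Gaussians, we see that $\E_jF$ changes by $O(n^{-\infty})$ when $j$ moves by at most $e^{-m^2}$. Hence we only need to integrate \eqref{heat} over $|j|\le k(1-e^{-m^2})$, and on this interval
\begin{equation}\label{int}
\int\mathcal E_j\,dj=O(n^{-\infty}).
\end{equation}

\subsection{Estimate on the number of extreme eigenvalues}
We first show that there are few extreme eigenvalues along the whole path, and we bound their overlaps.

\begin{lem}\label{apriori}
Fix $c\in(0,1/4)$ and let $\mathcal I$ index the eigenvalues of $M_+$ and $M_-$ with $\xi(z_i)\ge-c\log n$. Then $\E_j|\mathcal I|\le n^cL$ for $|j|\le k$, and
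$$\E_j\sum_{i\in\mathcal I}\frac{O_i}{|z_i|^2}\le\frac{n^cL^2}\kappa+\mathcal E_j\qquad\text{for }|j|<k.$$
\end{lem}

\begin{proof}
The two matrices have the same law, so we consider $M_+$ only. Put $x_0=-\frac12\log n$ and define $G$ by $G(-\infty)=G'(-\infty)=0$ and
$$G''(x)=\min\{1,\ e^x,\ e^{x_0+L(x-x_0)}\}.$$
Then $G(x)\le e^x$. Integrating $G'''\le LG''$ twice gives $G'\le LG$. For $x\ge-c\log n$, both $G(x)$ and $G''(x)$ are at least $n^{-c}/6$. Since $\xi(1)\sim-\log n$, the ratio $G''(\xi(z))/|z|^2$ is $O(n^{-\infty})$ on the unit disc, and it is at most one elsewhere. Set
$$u(j)=\E_j\sum_iG(\xi(z_i)),$$
$$A=\E_j\sum_i\frac{G''(\xi(z_i))}{|z_i|^2}O_i,\qquad A^\gamma=\E_j\sum_i\frac{G''(\xi(z_i))}{|z_i|^2}O^\gamma_{ii}.$$
If $|z_i|\ge1$ then $|z_i|^2-J_{++}\ge1$. So \eqref{OO} and \eqref{bad} give $|A^\gamma|\le\chi^2A+\mathcal E_j$.

The function $g=G\circ\xi$ satisfies $\bar z\bar\partial g=\kappa G'(\xi)$ and $\partial\bar\partial g=\kappa^2G''(\xi)/|z|^2$. Let $\sigma_{ab}$ be the variances of the entries of $M_+$ and let $F=\sum_ig(z_i)$. Gaussian integration by parts gives $\sum\sigma_{ab}\E_j\partial_{ab}\bar\partial_{ab}F=\sum\E_j\overline{(M_+)_{ab}}\,\bar\partial_{ab}F$. As $l_i^TM_+r_i=z_i$, this identity reads
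$$\frac{\kappa^2}2(A+J_{++}A^\gamma)=\kappa\,\E_j\sum_iG'(\xi(z_i)).$$
The right side is at most $\kappa Lu(j)$. Therefore
\begin{equation}\label{ward}
A\le4Lu(j)/\kappa+\mathcal E_j.
\end{equation}
By \eqref{heat}, $u'(j)=\kappa^2A^\gamma/2$, and hence $|u'(j)|\le2\kappa\chi^2Lu(j)+\mathcal E_j$. We have $\kappa\chi^2L\to0$, and $u(-k)\le C\sqrt{\log n}$ by Lemma \ref{chiral}(2). Gronwall's inequality and \eqref{int} give $u(j)\le C\sqrt{\log n}$ for all $|j|\le k$. Together with \eqref{ward}, this proves the lemma.
\end{proof}

\subsection{Estimate on the derivative}
Let $w\in[1/n,1]$. Let $\theta_\pm:\C\to[0,1]$ be smooth functions supported in $\{\xi\ge-c\log n\}$, with
$$|z|\,|\nabla\theta_\pm|\le C\kappa/w,\qquad|z|^2|\nabla^2\theta_\pm|\le C\kappa^2/w^2.$$
Let $\Delta$ be the infimum of $|\bar zz'-J_{\alpha\beta}|$ over $\alpha,\beta\in\{+,-\}$, $z\in\operatorname{supp}\theta_\alpha$ and $z'\in\operatorname{supp}\theta_\beta$. For an eigenvalue $z_i$ of $M_\alpha$, let $\theta_i$, $f_i$ and their derivatives stand for $\theta_\alpha$, $L\theta_\alpha^2$ and their derivatives at $z_i$. Put
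$$F=\exp\Big(-\sum_if_i\Big),$$
where the sum runs over the eigenvalues of both matrices.

\begin{lem}\label{deriv}
For $|j|<k$,
$$\Big|\frac d{dj}\E_jF\Big|\le\frac{n^{-1/2+2c}}{w^2\Delta^2}+\mathcal E_j.$$
\end{lem}

\begin{proof}
By \eqref{heat}, twice the derivative is the expectation of
\begin{equation}\label{second}
F\Big(\sum_{i,i'}\pm\,\partial f_i\,\overline{\partial f_{i'}}\,O^\gamma_{ii'}-\sum_i\partial\bar\partial f_i\,O^\gamma_{ii}\Big),
\end{equation}
with the plus sign when $z_i$ and $z_{i'}$ belong to the same matrix. We have $|\partial f_i|^2=4Lf_i|\partial\theta_i|^2$ and $F\sum_if_i\le1$. The Cauchy-Schwarz inequality therefore gives
$$F\Big(\sum_i|\partial f_i|\sqrt{O_i}\Big)^2\le4L\sum_i|\partial\theta_i|^2O_i.$$
By \eqref{OO}, the modulus of \eqref{second} is thus at most
$$\Big(\min\Big\{1,\frac{\chi^2}{\Delta^2}\Big\}+1_{\mathcal B(0)}\Big)\frac{CL\kappa^2}{w^2}\sum_{i\in\mathcal I}\frac{O_i}{|z_i|^2}.$$
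Now use Lemma \ref{apriori}, \eqref{bad} and $CL^3\kappa\chi^2\le n^{-1/2+c}$.
\end{proof}

\subsection{Completion of the proof}
Take $c=1/300$ and $w=n^{-1/10}$. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $x_\pm\in[-c\log n,\infty]$ choose
$$\theta_\pm(z)=\vartheta\Big(\frac{\xi(z)-x_\pm}w\Big)\,\vartheta\Big(\frac{\pi/2-w-|\arg z|}w\Big).$$
On the supports we have $|\bar zz'|\ge1$ and $|\arg(\bar zz')|\le\pi-2w$. Since $J_{\alpha\beta}\le0$, it follows that $\Delta\ge w$. Lemma \ref{deriv} and \eqref{int} yield
$$|\E_kF-\E_{-k}F|\le Cn^{-1/10+2c}\le Cn^{-1/11}.$$

Let $\xi^\pm$ be the maximum of $\xi$ over the eigenvalues of $M_\pm$ in the closed right half plane. Let $\mathcal S$ be the event that some $z_i$ with $i\in\mathcal I$ lies within angle $2w$ of the imaginary axis. Each spectrum is rotation invariant in law, so $\PP_{\pm k}(\mathcal S)\le Cwn^cL$ by Lemma \ref{apriori}. Moreover,
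$$1_{\{\xi^+\le x_+,\,\xi^-\le x_-\}}\le F\le1_{\{\xi^+\le x_++w,\,\xi^-\le x_-+w\}}+e^{-L}+1_{\mathcal S}.$$
For both $j=k$ and $j=-k$ we conclude that
\begin{equation}\label{levy}
\PP_j(\xi^+\le x_+,\,\xi^-\le x_-)\le\PP_{-j}(\xi^+\le x_++w,\,\xi^-\le x_-+w)+Cn^{-1/11}.
\end{equation}

If one of $x_\pm$ is below $-c\log n$, the left side of \eqref{levy} is itself $O(n^{-1/11})$. For $j=-k$ this follows from Lemma \ref{chiral}(3). For $j=k$ it follows from that lemma and \eqref{levy} at the levels $-c\log n$ and $+\infty$. So \eqref{levy} holds for all $x_\pm$.

It remains to apply the map \eqref{conv}. Its slope is at most $2$ below $2\log n$, and $\PP_{-k}(\xi^\pm>\log n)\le C\sqrt{\log n}/n$ by Lemma \ref{chiral}(2). Theorem \ref{T2} follows. \qed

\section{Proof of Theorem \ref{T1}}

For $q=(1-\ve^2)/(1+\ve^2)$ we have $\log(1/q)\ge2\ve^2$, with asymptotic equality as $\ve\to0$. Also $2\kappa\ve^2=4\ve^2\sqrt{s\log s}$. In view of Theorem \ref{T2}, it suffices to prove that
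\begin{equation}\label{goal}
\kappa\log(1/q_n)\to\mu^2\in[0,\infty]\quad\Longrightarrow\quad H_{n,q_n}(x,y)\to H_\mu(x,y).
\end{equation}

In this section $z_i$ and $\xi_i$, $1\le i\le n$, refer to $\D_0$, as in Lemma \ref{chiral}. The numbers $\lambda_i=\sqrt{nN}z_i^2$ are the eigenvalues of $\Psi^*\Phi$, and Lemma \ref{reg} applies to this matrix. Let $P_\sigma$ be the Ornstein-Uhlenbeck semigroup on the entries $y_a$ of $(\Phi,\Psi^*)$, with generator
$$\mathcal L=\sum_a(2\partial_a\bar\partial_a-y_a\partial_a-\bar y_a\bar\partial_a).$$
Time $\sigma$ corresponds to correlation $e^{-\sigma}$. Each $\lambda_i$ is locally holomorphic and homogeneous of degree two. So for a symmetric function $F$ of $\xi_1,\dots,\xi_n$, with partial derivatives $F_i$ and $F_{ii'}$,
\begin{equation}\label{gen}
\frac{\mathcal LF}{2\kappa}=\sum_{i,i'}V_{ii'}F_{ii'}-\sum_iF_i,\qquad V_{ii'}=\frac\kappa2\operatorname{Re}\frac{O_{ii'}-O^\gamma_{ii'}}{z_i\bar z_{i'}}.
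\end{equation}
The matrix $(V_{ii'})$ is the real part of the Gram matrix of the vectors $\frac{\sqrt\kappa}2\partial\log\lambda_i$. In particular, $V_i:=V_{ii}=\frac\kappa4|\partial\log\lambda_i|^2$.

\subsection{The asymptotics of $V_i$}
The law of $V_i$ involves a fourth moment of a determinant. We avoid computing it, because all we need is that it is essentially a polynomial of bounded degree in two Gamma variables.

\begin{lem}\label{cond}
For every fixed $K$, $\ \E\sum_{i:\,|\xi_i|\le K}|V_i-1|\to0$.
\end{lem}

\begin{proof}
{\it Step 1: partial Schur decomposition.} Write $\Theta=\Psi^*$. Let $r$ be a unit eigenvector of $\Theta\Phi$ with eigenvalue $\lambda$, and let $r'$ be a unit vector parallel to $\Phi r$. In orthonormal bases beginning with $r$ and $r'$,
$$\Phi=\begin{pmatrix}a&x\\0&\Phi'\end{pmatrix},\qquad\Theta=\begin{pmatrix}b&y\\0&\Theta'\end{pmatrix},\qquad\lambda=ab.$$
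As $r$ and $r'$ vary in projective space, the lower left blocks change by $\Phi'dr-a\,dr'$ and $\Theta'dr'-b\,dr$. This linear map has determinant $\pm a^v\det(\lambda-\Theta'\Phi')$. By the Kac-Rice formula, the expected sum over the eigenvalues of a unitarily invariant quantity is a constant times its integral against
\begin{equation}\label{palm}
|a|^{2v}|\det(\lambda-\Theta'\Phi')|^2
\end{equation}
times the standard Gaussian measure on $(a,b,x,y,\Phi',\Theta')$. By Lemma \ref{chiral}(1), it is enough to show that $\E[|V-1|\mid\lambda]\to0$ under this measure, uniformly on $|\xi|\le K$. In that range
\begin{equation}\label{range}
|\lambda|^2=nN+(1+o(1))\,\Xi_0,\qquad\Xi_0:=nN\sqrt{\frac{\log s}s}=\frac{\kappa m}2.
\end{equation}

Given $\lambda$, the variable $\log|a|^2$ has density proportional to $|a|^{2v}e^{-|a|^2-|b|^2}$. Integration by parts gives
$$\E(|a|^2-|b|^2)=v,\qquad\operatorname{Var}(|a|^2-|b|^2)=\E(|a|^2+|b|^2).$$
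Since $(|a|^2+|b|^2)^2=(|a|^2-|b|^2)^2+4|\lambda|^2$ and $v^2+4nN=m^2$, this variance is $O(m)$, and
\begin{equation}\label{ab}
(|a|^2+|b|^2)/m\to1\quad\text{in }L^2.
\end{equation}
From now on we condition on $a$ and $b$.

{\it Step 2: the left eigenvectors.} Define row vectors $l=(1,\phi)$ and $l'=(1,\phi')$ by $l\Theta=bl'$ and $l'\Phi=al$. Equivalently,
$$y=b\phi'-\phi\Theta',\qquad x=a\phi-\phi'\Phi'.$$
Put $p=|\phi|^2$ and $p'=|\phi'|^2$. First order perturbation theory gives $d\log\lambda=l'(d\Phi)r/a+l(d\Theta)r'/b$, so
$$|\partial\log\lambda|^2=\frac{1+p'}{|a|^2}+\frac{1+p}{|b|^2}.$$

Changing variables from $(x,y)$ to $(\phi,\phi')$ raises the power of the determinant in \eqref{palm} from two to four. By unitary invariance we may take $\phi=\sqrt p\,e_1$ and $\phi'=\sqrt{p'}e_1$. Completing the squares in the first rows of $\Theta'$ and $\Phi'$ shows that $(p,p')$ has density proportional to
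$$\frac{p^{n-2}(p')^{N-2}}{(1+p)^{N-1}(1+p')^{n-1}}\,e^{-A-B}\,\Pi,\qquad A=\frac{|b|^2p'}{1+p},\quad B=\frac{|a|^2p}{1+p'}.$$
Here $\Pi=\E|\det(\lambda-\Theta'\Phi')|^4$, where all entries are independent Gaussians and are standard outside the first rows. The first rows of $\Theta'$ and $\Phi'$ have entry variances $1/(1+p)$ and $1/(1+p')$. Their means are $\omega e_1$ and $\omega'e_1$, with
$$\omega=\frac{b\sqrt{pp'}}{1+p},\qquad\omega'=\frac{a\sqrt{pp'}}{1+p'}.$$

Put $\Xi=|\lambda|^2-AB$. The map $(p,p')\mapsto(A,B)$ is a bijection onto $\{A,B,\Xi>0\}$, with inverse
\begin{equation}\label{inv}
\frac1{1+p}=\frac\Xi{|b|^2(|a|^2+B)},\qquad\frac1{1+p'}=\frac\Xi{|a|^2(|b|^2+A)}.
\end{equation}
Its Jacobian has modulus $\Xi/((1+p)(1+p'))$. Let $\mathsf g$ be the joint law of independent Gamma variables of shapes $N-1$ and $n-1$. Then the law of $(A,B)$ is proportional to $1_{\{\Xi>0\}}\Xi^{-1}\Pi\,d\mathsf g$, and
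\begin{equation}\label{V}
V=T\,\frac{\Xi_0}\Xi,\qquad T:=\frac{|a|^2+|b|^2+A+B}{2m}.
\end{equation}

{\it Step 3: the factor $\Pi$.} The determinant is affine in each of the two first rows. So $\Pi$ is a polynomial of bounded degree in $\omega$, $\omega'$, their conjugates and the two variances. It is invariant under $(\omega,\omega')\mapsto(e^{it}\omega,e^{-it}\omega')$. Hence it is a polynomial in the variances and in
$$|\omega|^2=\frac{Ap}{1+p},\qquad|\omega'|^2=\frac{Bp'}{1+p'},\qquad\omega\omega'=\frac{AB}{\bar\lambda},\qquad\overline{\omega\omega'}.$$
By \eqref{inv}, there is an absolute constant $d$ such that $(|a|^2+B)^d(|b|^2+A)^d\,\Pi$ is a polynomial of bounded degree in $(A,B)$.

As $(A,B)$ approaches a point of the hyperbola $\Xi=0$, the first row of $\lambda-\Theta'\Phi'$ is $O(\sqrt\Xi)$ in all moments. So $\Pi=O(\Xi^2)$ there. Since $\Xi$ is irreducible, $\Xi^2$ divides the polynomial above. The law of $(A,B)$ is therefore proportional to
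$$1_{\{\Xi>0\}}\,\Xi\,P\,h\,d\mathsf g,\qquad h=\Big(\frac{(|a|^2+n)(|b|^2+N)}{(|a|^2+B)(|b|^2+A)}\Big)^d,$$
where $P$ is a polynomial of bounded degree, nonnegative on $\{A,B,\Xi>0\}$.

{\it Step 4: concentration.} In the coordinates $(A-N)/\sqrt N$ and $(B-n)/\sqrt n$, the measure $\mathsf g$ has bounded moments of every order, and its density is bounded below on the square $\mathcal Q=[-1,1]^2$. All norms on polynomials of bounded degree are equivalent. Hence
$$\|P\|_{L^4(\mathsf g)}\le C\int_{\mathcal Q}|P|\,d\mathsf g,$$
with $C$ independent of the coefficients of $P$.

The function $h\le(1+n/B)^d(1+N/A)^d$ is bounded in $L^4(\mathsf g)$ and tends to one on $\mathcal Q$. Furthermore $AB/(nN)=1+O(s^{-1/2})$, both in $L^2(\mathsf g)$ and uniformly on $\mathcal Q$. By \eqref{range}, $\Xi/\Xi_0\to1$ in both senses. Now \eqref{V} and H\"older's inequality give
$$
\E\big[|V-1|\mid a,b\big]=\frac{\int_{\Xi>0}|T-\Xi/\Xi_0|\,Ph\,d\mathsf g}{\int_{\Xi>0}(\Xi/\Xi_0)\,Ph\,d\mathsf g}\le C\,\|T-\Xi/\Xi_0\|_{L^2(\mathsf g)}.
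$$
The right side is at most $C|(|a|^2+|b|^2)/m-1|+o(1)$, and \eqref{ab} finishes the proof.
\end{proof}

We also need that, for fixed $K$,
\begin{equation}\label{off}
\sum_{i\ne i':\ |\xi_i|,|\xi_{i'}|\le K}|V_{ii'}|\to0\quad\text{in probability}.
\end{equation}
The two-point function of the $z_i^2$ is at most the product of the one-point functions, which are rotation invariant. So the expected number of pairs in \eqref{off} for which $z_i^2$ and $z_{i'}^2$ are within angle $n^{-1/4}$ is $O(n^{-1/4})$. Every other pair satisfies $|\bar z_iz_{i'}\pm1|\ge n^{-1/4}/4$. For such pairs, \eqref{OO} with $K_{12}=1$ and $J_{12}=-1$ gives $|V_{ii'}|\le C\chi^2\sqrt n\sqrt{V_iV_{i'}}$, outside an event of probability $O(n^{-\infty})$. As $\chi^2\sqrt n\to0$, \eqref{off} follows from Lemmas \ref{chiral}(1) and \ref{cond}.

\subsection{The case when $\mu$ is finite}
Put $t_n=2\kappa\log(1/q_n)$, so that $t_n\to t_*=2\mu^2$. Let $f_0,f_1\ge0$ be smooth and compactly supported, and let $B_t$ be a standard Brownian motion. The function
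$$U(t,x)=\E\exp\big(-f_0(x+\sqrt2B_t-t)\big)$$
solves $\partial_tU=U''-U'$. For large $K$ set $U_K=1-(1-U)\vartheta(K+1-|x|)$, with $\vartheta$ as in Section 3.4. For $0\le t\le t_*+1$, the error $(\partial_t-\partial_x^2+\partial_x)U_K$ is supported in $K\le|x|\le K+1$. It is bounded by $Ce^{-c'K^2}$ for some $c'>0$.

Let $F^t=\prod_iU_K(t,\xi_i)$. By \eqref{gen} and Lemma \ref{chiral}(1),
\begin{equation}\label{duh}
\E\Big|\Big(\frac{\mathcal L}{2\kappa}-\partial_t\Big)F^t\Big|\le\E\Big|\sum_{i,i'}(V_{ii'}-\delta_{ii'})F^t_{ii'}\Big|+Ce^{K-c'K^2}.
\end{equation}
The double sum tends to zero in probability, uniformly in $t$, by Lemma \ref{cond} and \eqref{off}. It is also uniformly integrable. Indeed, $F^t=\exp(-\sum_if(\xi_i))$ with $f=-\log U_K\ge0$, and $(f')^2\le2\|f''\|_\infty f$. The Cauchy-Schwarz argument of Lemma \ref{deriv} then bounds the double sum by $C_K\sum_{|\xi_i|\le K+1}(1+V_i)$. This variable is uniformly integrable by Lemmas \ref{chiral}(1) and \ref{cond}. So the first term on the right of \eqref{duh} is $o(1)$.

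The semigroup is a contraction on $L^1$, and Duhamel's formula yields
$$\limsup_{n\to\infty}\E\big|P_{\log(1/q_n)}F^0-F^{t_n}\big|\le Ce^{K-c'K^2}.$$
Let $\xi_i'$ be the points associated with $\D_0'$. We apply Lemma \ref{chiral}(1) and then let $K\to\infty$ to obtain
$$\E\exp\Big(-\sum_if_1(\xi_i)-\sum_if_0(\xi_i')\Big)\to\exp\Big(-\int\big(1-e^{-f_1(x)}U(t_*,x)\big)e^{-x}dx\Big).$$
The right side is the joint Laplace functional of a Poisson process of intensity $e^{-x}dx$ and of the process obtained from it by adding independent copies of $\sqrt2B_{t_*}-t_*$ to its points. The maxima of $(\xi_i)$ and $(\xi'_i)$ are tight, so they converge jointly too. In view of \eqref{conv},
$$H_{n,q_n}(x,y)\to\exp\Big(-\E\max\big\{e^{-x},\,e^{-y+\sqrt2B_{t_*}-t_*}\big\}\Big)=H_\mu(x,y).$$

\subsection{The case when $\mu$ is infinite}
Let $g=1_{\{X_n(0)\le x\}}-\PP(X_n(0)\le x)$. The quantity
$$\|P_\sigma g\|_2^2=H_{n,e^{-2\sigma}}(x,x)-\PP(X_n(0)\le x)^2$$
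is nonincreasing in $\sigma\in[0,\infty]$. For every fixed $T$ we eventually have $\log(1/q_n)\ge T/\kappa$. The case of finite $\mu$ then gives
$$\limsup_{n\to\infty}\|P_{\log(1/q_n)}g\|_2^2\le H_{\sqrt{2T}}(x,x)-\Lambda(x)^2.$$
The right side tends to zero as $T\to\infty$. By the Cauchy-Schwarz inequality, $H_{n,q_n}(x,y)\to\Lambda(x)\Lambda(y)$. This proves \eqref{goal} and the first assertion of Theorem \ref{T1}. The second assertion is the case $x=y$. \qed

\section{Proof of Theorem \ref{T3}}

We first compare $\D_{\ve_n}$ with $\D_1$. Use the interpolation of Section 3 with $k=1/2$, so that $M_+$ has law $\mathcal G(1,j-\frac12)$. This is the law of $\D_{\ve_n}$ at $j=\frac12-q$ and the law of $\D_1$ at $j=\frac12$. Take $c=\delta/4$, $w=n^{-\delta/2}$, $\theta_-=0$ and the radial function $\theta_+(z)=\vartheta((\xi(z)-x)/w)$, where $x\ge-c\log n$. Now $\Delta\ge1-|J_{++}|=\frac12+j$, and $1-q\ge\ve_n^2$. Lemma \ref{deriv} and \eqref{int} give
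$$|\E_{1/2}F-\E_{1/2-q}F|\le\frac{n^{-1/2+2c}}{w^2\ve_n^2}+O(n^{-\infty})\le2n^{-\delta/2}.$$
Hence the laws of $\max\xi$ for $\D_{\ve_n}$ and for $\D_1$ are within L\'evy distance $O(n^{-\delta/2}+n^{-1/11})$. Here the levels $x<-c\log n$ are treated as in Section 3.4, by Lemma \ref{chiral}(3) and \eqref{levy}.

At $\ve=1$ the two chiral matrices in \eqref{levy} are independent. Let $F_n$ be the distribution function of $X_n(0)$. After the change of variable \eqref{conv}, the law of $X_n(\ve_n)$ is thus within L\'evy distance $O(n^{-\delta/2}+n^{-1/11})$ of $F_n^2$. Since $\Lambda(x)^2=\Lambda(x-\log2)$ is Lipschitz,
\begin{equation}\label{red}
\sup_x\big|\PP(X_n(\ve_n)\le x)-\Lambda(x)^2\big|=\sup_x\big|F_n(x)^2-\Lambda(x)^2\big|+O(n^{-\delta/2}+n^{-1/11}).
\end{equation}

Passing to subsequences, we may assume that $v$ is bounded or tends to infinity. Ma and Wang \cite[Sections 3.2 and 4]{MW} show that in these cases
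$$\log F_n(x)=-e^{-x}\Big(1-\frac{(\ell-x)^2}{2\log s}\Big)\Big(1+O\Big(\frac\ell{\log s}\Big)\Big)$$
uniformly for $-\log(2\log\log s)\le x\le\ell$. On this interval, therefore,
$$F_n(x)^2-\Lambda(x)^2=(1+o(1))\,e^{-x-2e^{-x}}\,\frac{(\ell-x)^2+O(\ell)}{\log s}.$$
Outside it the difference is $O(1/\log s)$, by monotonicity and the values at the endpoints. The function $e^{-x-2e^{-x}}$ has maximum $1/(2e)$, and it stays bounded after multiplication by $x^2$. So the supremum on the right of \eqref{red} is $(1+o(1))\ell^2/(2e\log s)$. As $\ell\sim\log\log s$, Theorem \ref{T3} follows. \qed

\end{document}
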